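\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hinge}[1]{\left[{#1}\right]_+}
\newcommand{\kl}[2]{D({#1}\,\|\,{#2})}

\title{Approximating Distributionally Robust Costs via Rearrangement:\\
A Short Proof of the FormulaZero Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that guards against every belief in a $\chi^2$-divergence ball often
has time to evaluate only a sample of the possible costs. The main guarantee for
the FormulaZero racing method bounds the resulting error. Its proof combines
convex duality, a moment inequality, a covering argument, and concentration for
convex Lipschitz functions. We give a short proof that needs none of these.
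First, we sort a feasible likelihood ratio and reuse it for the other
distribution, which bounds the error by an average of binomial deviations.
Second, we bound the exponential moment of each deviation in one line. The
resulting inequality implies the original one, constants included, and it stays
bounded as the ball shrinks to a point.
\end{abstract}

\section{Introduction}

An autonomous racecar must choose a trajectory before it knows how its opponent
drives. In the FormulaZero method of \citet{formulazero}, the car holds a belief
over $d$ prototype opponents and scores each trajectory by its worst expected
cost over all nearby beliefs. Simulating every prototype takes too long, so the
car draws $N$ of them and solves the same worst-case problem on the sample. The
accuracy of this shortcut is the main theoretical result of that paper
\cite[Proposition~1]{formulazero}.

\paragraph{Problem:}
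Let $c_1,\dots,c_d\in[-1,1]$ be the costs of a fixed trajectory at a fixed time,
and let $w$ be a belief in the probability simplex $\Delta_d$. We discard indices
with $w_i=0$, as they are never sampled and receive no weight in the ambiguity
set. Fix a radius $\rho>0$ and let $\phi(x)=x^r-1$ with $r\ge2$. The robust cost
is
\begin{equation}\label{eq:robust}
  V(w,c):=\sup\Big\{\sum_i q_ic_i \;:\; q\in\Delta_d,\ \
  \sum_i w_i\,\phi(q_i/w_i)\le\rho\Big\}.
\end{equation}
The $\chi^2$-divergence used by FormulaZero is the case $r=2$. We allow larger
$r$ because the appendix of \cite{formulazero} does. Given independent indices
$J_1,\dots,J_N$ drawn from $w$, we wish to compare\footnote{The displayed
definition of $\hat R$ in \cite{formulazero} has an extra factor $1/N$ in front
of a sum already weighted by a probability vector. This is a misprint: with it,
the bound fails for the constant cost $1$. We follow the optimization problem
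and the proof in that paper, neither of which has the factor.}
\begin{equation*}
  R:=V(w,c)
  \qquad\text{and}\qquad
  \hat R:=V\big(\mathbf 1/N,\,(c_{J_1},\dots,c_{J_N})\big).
\end{equation*}
The difficulty is that the maximizing weights depend on the sample, and that the
ratios $q_i/w_i$ can be very large when $w_i$ is small.

\paragraph{Contributions:}
We provide (i) a deterministic inequality comparing any two robust costs through
their tail functions, (ii) a short, self-contained proof of the FormulaZero bound
from this inequality, and (iii) a variant with explicit constants and no
logarithm of $N$.

Section~\ref{sec:related} reviews earlier arguments and the ideas we borrow, and
Section~\ref{sec:results} states the results. The whole proof of the main bound
is in Appendices~\ref{sec:pf-main} and~\ref{sec:pf-lemma}.

\subsection{Related work}\label{sec:related}

Most analyses of $\hat R$ work with the dual of problem~\eqref{eq:robust}. The
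proof in \cite{formulazero}, which builds on \citet{sinha2016}, treats
fluctuation and bias separately. It controls the fluctuation by Samson's
concentration inequality \cite{samson}. For the bias, it dualizes, confines the
dual variable to an interval, proves a lower bound for empirical $L^p$ norms, and
applies Samson's inequality again on a cover of the interval. The length of that
interval makes the constant diverge as $\rho\to0$. \citet[Theorem~2]{duchi2021}
treat the whole Cressie--Read family through the dual, with a constant that also
diverges. More recently, \citet{li2026} obtains sample complexities of optimal
order for this family and others by truncating the likelihood ratio and
restricting the dual variables. We therefore do not claim the rate $N^{-1/2}$ as
new. Our contribution is the argument and its explicit constants.

Two works are closer to our approach. \citet[Proposition~1]{levy2020} bound the
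bias $R-\E\hat R$ by a multiple of $\sqrt{(1+\rho)\log(N)/N}$. They first analyze
conditional value at risk, using Beta densities and binomial tails, and then
transfer the bound through Kusuoka's representation \cite{kusuoka}.
\citet{aigner2026} avoid duality for the $0$--$1$ loss, where the robust cost is
a function of a single probability, by bounding the increments of that function
relative to the size of the probability. Our Lemma~\ref{lem:compare} is an
estimate of this kind for arbitrary bounded costs. It holds for every
realization of the sample, so it handles bias and fluctuation together.

The ingredients are classical. Sorting a likelihood ratio to obtain a concave
distortion of the tail function is the idea behind Kusuoka's representation.
Plug-in estimates of risk measures have been studied through such distortions
\cite{zahle}, and by integrating pointwise deviations of the empirical
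distribution function \cite{mehta}. Our binomial moment bound is the method of
types \cite[Chapter~11]{cover}, and pairing it with Jensen's inequality is
standard in PAC-Bayesian analysis \cite{seeger,maurer}. We have not found these
ingredients combined as they are below.

\section{Robust planning with a sampling budget}\label{sec:results}

FormulaZero uses its $N$ samples both to estimate the robust cost and to revise
the belief. We take these in turn.

\subsection{Estimating the robust cost}

The right-hand side of the following display is the bound of
\cite[Proposition~1]{formulazero}, where $N$ is written $N_w$.

\begin{proposition}[Main bound]\label{prop:main}
Let $A_\rho=\frac{2(1+\rho)}{\sqrt{1+\rho}-1}$ and $B_\rho=\sqrt{8(1+\rho)}$. For
all $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
  |\hat R-R|
  \;\le\; B_\rho\sqrt{\frac{\log\frac{N+1}{\delta}}{N}}
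  \;\le\; 4A_\rho\sqrt{\frac{\log(2N)}{N}}
        +B_\rho\sqrt{\frac{\log\frac2\delta}{N}}.
\end{equation}
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:pf-main}. It rests on one
observation. The $\chi^2$ constraint allows a tail of probability $u$ to be
weighted by an average factor of at most $\sqrt{(1+\rho)/u}$, while the sampling
error in that tail is of order $\sqrt{u/N}$. The product does not depend on $u$,
so rare costs need no separate treatment.

The middle expression in~\eqref{eq:main} does not involve $A_\rho$, which grows
like $4/\rho$ as $\rho\to0$. A few more lines also remove the logarithm of $N$.

\begin{proposition}[Removing the logarithm]\label{prop:nolog}
We have $R-\E\hat R\le\sqrt{(1+\rho)/N}$. Moreover, for all $\delta\in(0,1)$,
with probability at least $1-\delta$,
\begin{equation*}
  |\hat R-R|\le B_\rho\sqrt{\frac{1+\log\frac2\delta}{N}}.
\end{equation*}
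\end{proposition}

\noindent The proof is in Appendix~\ref{sec:pf-nolog}. The first claim improves
the bias bound of \citet{levy2020} by a factor of order $\sqrt{\log N}$.

\subsection{Revising the belief}

The only other proposition in \cite{formulazero} is a regret bound, which we
include for completeness. Let $d\ge2$ and $w(1)=\mathbf 1/d$. In round $t$, a
loss vector $L(t)\in[0,1]^d$ is fixed, and then $N$ independent indices are drawn
from $w(t)$. Writing $\hat w(t)$ for their empirical distribution, the update is
\begin{equation*}
  \gamma_i(t)=L_i(t)\frac{\hat w_i(t)}{w_i(t)},\qquad
  w_i(t+1)=\frac{w_i(t)e^{-\eta\gamma_i(t)}}{Z_t},\qquad
  Z_t=\sum_j w_j(t)e^{-\eta\gamma_j(t)}.
\end{equation*}

\begin{proposition}[{\cite[Proposition~2]{formulazero}}]\label{prop:regret}
Let $z=1+\frac{d-1}{N}$ and $\eta=\sqrt{2\log(d)/(zT)}$. For every
$w^\star\in\Delta_d$,
\begin{equation*}
  \sum_{t=1}^T\E\big[\gamma(t)^\top(w(t)-w^\star)\big]\le\sqrt{2zT\log d}.
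\end{equation*}
\end{proposition}

\noindent The proof is in Appendix~\ref{sec:pf-regret}. It is the usual potential
argument for EXP3 \cite{auer}, and we claim no novelty for it.

\section{Conclusion}

The error of a sampled robust cost is at most an average, over thresholds, of
normalized errors in binomial proportions. Since this is an average and not a
supremum, Jensen's inequality does the work of a uniform convergence argument.
The method relies on square-integrable likelihood ratios. Whether an equally
short argument gives the optimal rates for slower-growing divergences, such as
those in \cite{li2026}, is a question we leave open.

\appendix

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Proposition~\ref{prop:main}}\label{sec:pf-main}

The \emph{tail function} of a pair $(w,c)$ is $S(s):=\sum_{i:\,c_i>s}w_i$. We use
the following deterministic comparison, with the convention $0/0=0$.

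\begin{lemma}\label{lem:compare}
Let $(w,c)$ and $(w',c')$ be two pairs, possibly of different lengths, with costs
in $[-1,1]$ and tail functions $S$ and $S'$. Then
\begin{equation*}
  V(w,c)-V(w',c')\le\sqrt{1+\rho}\int_{-1}^1
  \frac{\hinge{S(s)-S'(s)}}{\sqrt{S(s)}}\,ds.
\end{equation*}
\end{lemma}

\noindent The lemma is proved in Appendix~\ref{sec:pf-lemma}.

Let $\hat S$ be the tail function of the sample, so that
$N\hat S(s)\sim\operatorname{Binomial}(N,S(s))$. Define
\begin{equation*}
  \kl uv:=u\log\frac uv+(1-u)\log\frac{1-u}{1-v},
  \qquad Y_s:=N\kl{\hat S(s)}{S(s)}.
\end{equation*}
If $S(s)\in\{0,1\}$, then $\hat S(s)=S(s)$ and we set $Y_s=0$. For $0<v<1$, the
map $u\mapsto\kl uv$ and its derivative vanish at $u=v$, and its second
derivative is $\frac1{u(1-u)}\ge\frac1u$. Taylor's theorem therefore gives
$\kl uv\ge\frac{(u-v)^2}{2\max(u,v)}$. Hence, in whichever order we apply
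Lemma~\ref{lem:compare} to the population and the sample, the integrand is at
most $\sqrt{2Y_s/N}$. Thus
$|\hat R-R|\le\frac{B_\rho}{\sqrt N}\cdot\frac12\int_{-1}^1\sqrt{Y_s}\,ds$, and
by Cauchy--Schwarz,
\begin{equation}\label{eq:average}
  W:=\frac{N(\hat R-R)^2}{B_\rho^2}\le\frac12\int_{-1}^1Y_s\,ds.
\end{equation}

When $v=S(s)\in(0,1)$, the powers of $v$ and $1-v$ cancel in the exponential
moment of $Y_s$:
\begin{equation*}
  \E e^{Y_s}
  =\sum_{m=0}^N\binom Nm v^m(1-v)^{N-m}e^{N\kl{m/N}{v}}
  =\sum_{m=0}^N\binom Nm\Big(\frac mN\Big)^m\Big(1-\frac mN\Big)^{N-m}
  \le N+1,
\end{equation*}
because each term of the last sum is a binomial probability. For the remaining
$s$ we have $\E e^{Y_s}=1$. Jensen's inequality applied to~\eqref{eq:average}
yields $\E e^W\le N+1$, so by Markov's inequality $W\le\log\frac{N+1}\delta$
with probability at least $1-\delta$. This is the first inequality
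in~\eqref{eq:main}. The second follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$,
$N+1\le2N$, and $B_\rho\le8\sqrt{1+\rho}\le4A_\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{sec:pf-lemma}

Take any $q$ feasible for $w$. We construct a $q'$ feasible for $w'$ whose cost
is nearly as large.

Tile $[0,1]$ from left to right by intervals $I_i$ of length $w_i$, in decreasing
order of $q_i/w_i$, and set $\ell=q_i/w_i$ on $I_i$. Then $\ell$ is a
nonincreasing probability density with $\int\phi(\ell)\le\rho$. Tile $[0,1]$
again by intervals $I'_k$ of length $w'_k$, this time in decreasing order of
$c'_k$, and set $q'_k=\int_{I'_k}\ell$. The probability vector $q'$ is feasible
for $w'$, since Jensen's inequality gives
$w'_k\phi(q'_k/w'_k)\le\int_{I'_k}\phi(\ell)$ for each $k$.

Let $G(u)=\int_0^u\ell$. For every threshold $s$,
\begin{equation}\label{eq:tails}
  \sum_{i:\,c_i>s}q_i\le G(S(s))
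  \qquad\text{and}\qquad
  \sum_{k:\,c'_k>s}q'_k=G(S'(s)).
\end{equation}
Indeed, the first sum integrates $\ell$ over a set of length $S(s)$, and as
$\ell$ is nonincreasing, the best such set is $[0,S(s)]$. The second sum
integrates $\ell$ over exactly $[0,S'(s)]$.

Since $\|\ell\|_2\le\|\ell\|_r\le(1+\rho)^{1/r}\le\sqrt{1+\rho}$,
Cauchy--Schwarz gives $G(u)\le\sqrt{(1+\rho)u}$. Also, $G$ is nondecreasing and
concave with $G(0)=0$, so $G(v)\ge\frac vuG(u)$ for $v<u$. Thus for all
$u,v\in[0,1]$,
\begin{equation}\label{eq:increment}
  G(u)-G(v)\le\hinge{u-v}\frac{G(u)}u
  \le\sqrt{1+\rho}\,\frac{\hinge{u-v}}{\sqrt u}.
\end{equation}
Writing each cost $x\in[-1,1]$ as $-1+\int_{-1}^1\mathbf 1\{x>s\}\,ds$ and
using~\eqref{eq:tails}, we obtain
\begin{equation*}
  \sum_iq_ic_i-V(w',c')
  \le\sum_iq_ic_i-\sum_kq'_kc'_k
  \le\int_{-1}^1\big(G(S(s))-G(S'(s))\big)\,ds.
\end{equation*}
Apply~\eqref{eq:increment} and take the supremum over $q$. \qed

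\subsection{Proof of Proposition~\ref{prop:nolog}}\label{sec:pf-nolog}

Because $\hat S(s)$ has mean $S(s)$ and variance at most $S(s)/N$,
\begin{equation*}
  \E\hinge{S(s)-\hat S(s)}=\tfrac12\E\big|S(s)-\hat S(s)\big|
  \le\tfrac12\sqrt{S(s)/N}.
\end{equation*}
Taking expectations in Lemma~\ref{lem:compare} with $S'=\hat S$ proves the first
claim.

For the second, we use the binomial Chernoff bound \cite[Theorem~1]{hoeffding}:
if $NX\sim\operatorname{Binomial}(N,v)$ with $0<v<1$, then
$\P(X\ge u)\le e^{-N\kl uv}$ for $u\in[v,1]$, and $\P(X\le u)\le e^{-N\kl uv}$
for $u\in[0,v]$. As $\kl{\cdot}{v}$ is monotone on each side of $v$, it follows
that $\P(Y_s>y)\le2e^{-y}$ for $y\ge0$. Integrating gives
$\E\hinge{Y_s-a}\le2e^{-a}$ for $a\ge0$. We now apply Jensen's inequality
to~\eqref{eq:average} with a hinge in place of the exponential, a device found in
\citet{panchenko}:
\begin{equation*}
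  \P(W\ge a+1)\le\E\hinge{W-a}
  \le\frac12\int_{-1}^1\E\hinge{Y_s-a}ds\le2e^{-a}.
\end{equation*}
Set $a=\log\frac2\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:regret}}\label{sec:pf-regret}

Let $M_t=\sum_jw_j(t)\gamma_j(t)^2$. From $\log x\le x-1$ for $x>0$ and
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
$\log Z_t\le-\eta\gamma(t)^\top w(t)+\eta^2M_t/2$. For each $i$, therefore,
\begin{equation*}
  0\ge\log w_i(T+1)
  =-\log d-\sum_{t=1}^T\big(\eta\gamma_i(t)+\log Z_t\big)
  \ge-\log d+\eta\sum_{t=1}^T\big(\gamma(t)^\top w(t)-\gamma_i(t)\big)
   -\frac{\eta^2}2\sum_{t=1}^TM_t.
\end{equation*}
Conditionally on the past, $\hat w_j(t)$ has second moment
$w_j(t)^2+w_j(t)(1-w_j(t))/N$. Since $M_t\le\sum_j\hat w_j(t)^2/w_j(t)$, this
gives $\E M_t\le z$. Averaging the display over $i$ with weights $w^\star_i$ and
taking expectations bounds the regret by
$\frac{\log d}\eta+\frac{\eta zT}2=\sqrt{2zT\log d}$. \qed

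\end{document}
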